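\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\title{Online Ranking with Top-1 Feedback:\\ Minimax Regret from Fair Coins}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner ranks $m$ objects in each of $T$ rounds. It is scored on the whole list but is told the relevance of the first object only. Chaudhuri and Tewari showed that the minimax regret is $\Theta(T^{2/3})$ for PairwiseLoss and DCG, that this rate is attainable in $O(m\log m)$ time per round, and that AUC, NDCG and MAP force linear regret. We give short, self-contained proofs of all these statements, with no loss in the dependence on $m$. The $T^{2/3}$ lower bound needs neither partial monitoring theory nor information theory. We draw users from a finite population whose preferences are fair coins, and compare the sum of all the coins with the sum of those the learner has seen. The upper bound is one telescoping sum, and one adversary defeats all three normalized measures.
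\end{abstract}

\section{Introduction}

Suppose that a system shows the same $m$ objects, in an order of its choice, to a stream of users who disagree about what is relevant. Each user's satisfaction depends on the entire list, yet the user rates only the object shown first. The system would like to do nearly as well as the best fixed order. To learn about an object it must put that object on top, even when it knows that a better one belongs there. \citet{ct15} introduced this model. Their main theorem says that, for PairwiseLoss and DCG, the minimax regret over $T$ rounds is $\Theta(T^{2/3})$ and is attained by an efficient algorithm.

The existing proofs of the lower bound \citep{ct15,ct17,zt23} go through \emph{partial monitoring}. They form $m!\times 2^m$ loss and feedback matrices, identify Pareto-optimal and neighboring actions, show that local observability fails, and invoke the classification of finite games \citep{bartok14,ls19}. One can bypass the classification by adapting a direct argument for games with costly observations \citep{cls06,alon15}; see \citet[Appendix G]{bck26} for a recent template. That route compares two oppositely biased environments. It needs the chain rule for relative entropy along an adaptive history, an estimate of each term, and an inequality such as Pinsker's to return to probabilities. For the upper bound, \citet{ct15} cut time into blocks, estimate the average relevance in each block, and call on a regret theorem for Follow the Perturbed Leader (FTPL). We simplify both halves.

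{\bf Lower Bound}: Take $K$ users. All of them like object 1, and each tosses a fair coin, once and for all, to choose between objects 2 and 3. Every round brings a random user. By chance, one of the two objects leads by about $\sqrt K$ votes, which is worth about $T/\sqrt K$ to the best fixed ranking. A learner that displaces object 1 in $N$ rounds sees at most $N$ coins. It therefore knows of a lead of about $\sqrt N$ votes, which is worth about $T\sqrt N/K$. Up to constants in each term, the regret is at least
\[
\frac{T}{\sqrt K}-\frac{T\sqrt N}{K}+N ,
\]
and a population of order $T^{2/3}$ gives the bound. The proof follows this calculation exactly. It uses one distribution, no change of measure, and only the second and fourth moments of a sum of signs.

Hiding a mean in finitely many random signs is the method of \citet{bakhvalov59} for lower bounds in Monte Carlo integration; see also \citet{kr18}. Fair coins also give the classical $\sqrt T$ lower bound for two experts \citep{cl06}. Our contribution is the observation that sampling such signs with replacement turns these arguments into a $T^{2/3}$ regret bound.

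{\bf Upper Bound}: We keep one counter per object, start it at a random value, and sort by the counters. Occasionally we swap a random object to the top and add its rating to its counter. The ingredients here are known. Feeding FTPL from randomly timed exploration rounds appears in \citet{mb04}, and the overlapping cubes in the analysis are from \citet{kv05}. Since only one counter moves at a time, the whole analysis can be written out in a few lines, without blocks.

For the \emph{normalized} measures we use two or more environments that produce identical feedback, a principle due to \citet{ps01} and applied to NDCG-calibrated surrogates by \citet{ct17}. One explicit construction replaces the three column-space computations of \citet{ct15} and their appeal to the classification. None of our proofs relies on a result from the works cited.

\section{Notation and Preliminaries}

The objects are $[m]=\{1,\dots,m\}$, and $e_1,\dots,e_m$ is the standard basis of $\mathbb R^m$. A ranking is a permutation $\sigma$, where $\sigma(i)$ is the rank of object $i$. An oblivious adversary fixes relevance vectors $r_1,\dots,r_T$, which lie in $\{0,1\}^m$ unless we say otherwise. In round $t$ the learner, who knows $T$ and may randomize, plays $\sigma_t$ and observes only $r_t(\sigma_t^{-1}(1))$. Its regret under a gain $G$ is
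\[
\max_\sigma\sum_{t=1}^T G(\sigma,r_t)-\E\sum_{t=1}^T G(\sigma_t,r_t).
\]
A loss is treated as a negated gain. The {\bf minimax regret} is the infimum over learners of the maximum regret over sequences. A maximum is at least an average, so in lower bounds we may draw the sequence at random before play begins.

\section{Ranking Measures}
\label{sec:measures}

A \emph{linear measure} is a gain of the form
\[
G(\sigma,r)=\sum_{i=1}^m w_{\sigma(i)}\,r(i),\qquad w_1\ge\dots\ge w_m\ge0,\qquad W=w_1+\dots+w_m .
\]
If objects $i$ and $j$ have ranks $a<b$ respectively, swapping them changes the gain by
\begin{equation}
\label{eq:swap}
(w_a-w_b)\,(r(j)-r(i)).
\end{equation}
Hence, for any $s\in\mathbb R^m$, the gain $G(\cdot,s)$ is maximized by the ranking $M(s)$ that sorts $s$ in decreasing order, with ties broken by index. Below, $h$ is the number of relevant objects in $r$.

{\bf PairwiseLoss \& SumLoss}: $PL(\sigma,r)$ counts the pairs in which an irrelevant object is ranked above a relevant one, and $SumLoss(\sigma,r)=\sum_i\sigma(i)r(i)$. With $w_a=m-a$, the gain $G$ counts the pairs whose higher-ranked member is relevant. Thus
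\[
PL=\tbinom h2+h(m-h)-G,\qquad SumLoss=mh-G .
\]
Both losses therefore have the same regret as $G$. Their equivalence was noted by \citet{ailon14}.

{\bf Discounted Cumulative Gain}: $DCG(\sigma,r)=\sum_i(2^{r(i)}-1)/\log_2(1+\sigma(i))$. For binary $r$, this is the linear measure with $w_a=1/\log_2(1+a)$.

{\bf Precision@$k$}: This is the linear measure with $w_a=\one(a\le k)$.

{\bf Normalized measures}: NDCG is the gain $DCG(\sigma,r)/\max_\pi DCG(\pi,r)$. AUC is the loss $PL(\sigma,r)/(h(m-h))$. MAP is the gain $\frac1h\sum_{\ell=1}^h\ell/a_\ell$, where $a_1<\dots<a_h$ are the ranks of the relevant objects. All three lie in $[0,1]$. When a denominator vanishes we assign a fixed constant, whose value does not affect regret.

\section{Summary of Results}

We number the results as \citet{ct15} do. Results 1 and 2 form the main theorem.

{\bf Result 1}: For all $m\ge3$ and $T\ge1$, the minimax regret under PairwiseLoss, SumLoss and DCG is at least $T^{2/3}/100$. Together with Result 2, this gives the rate $\Theta(T^{2/3})$.

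{\bf Result 2}: One algorithm, taking $O(m\log m)$ time per round, has regret at most $\frac32m^{8/3}T^{2/3}$ for PairwiseLoss and SumLoss, $3m^{5/3}T^{2/3}$ for DCG, and $3km^{2/3}T^{2/3}$ for Precision@$k$, for all $m$ and $T$.

{\bf Result 3}: NDCG and MAP have minimax regret $\Theta(T)$ for each $m\ge3$. So does AUC for each $m\ge4$.

{\bf Result 4}: The rates for DCG and NDCG persist with relevance levels $\{0,\dots,n\}$. The upper bound for DCG is multiplied by $2^n-1$.

The restrictions on $m$ in Result 1 and for AUC are necessary. At $m=2$ the rate for PairwiseLoss and DCG is $\sqrt T$ \citep{zt23}, and at $m=3$ the regret under AUC is half that under PairwiseLoss. Results 1--4 are proved in full in the main text. The appendix gives an extension: for $m\ge3$ and $T\ge m^3$, the minimax regret under PairwiseLoss is $\Theta(m^2T^{2/3})$, with absolute constants.

\section{Relevant Facts about Random Signs}

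Let $z_1,\dots,z_K$ be independent uniform signs in $\{-1,1\}$, and let $Z$ be their sum. An \emph{observer} holds a random seed independent of the signs and uncovers some signs one at a time. Which sign comes next, and when to stop, depend only on the seed and the signs uncovered so far. The observer's \emph{record} $\F$ consists of the seed and the uncovered signs with their indices.

\begin{lem}
\label{lem:signs}
\emph{(a)} $\E|Z|\ge\sqrt{K/3}$.
\emph{(b)} If an observer uncovers $L$ signs with sum $S$, then $\E[Z\mid\F]=S$ and $\E|S|\le\sqrt{\E L}$.
\end{lem}

\begin{proof}
(a) We have $\E Z^2=K$ and $\E Z^4=3K^2-2K\le3K^2$, while H\"older's inequality gives $(\E Z^2)^3\le(\E|Z|)^2\,\E Z^4$.

(b) Given the seed, a possible record occurs exactly when the signs it lists have the values it lists. So, given $\F$, the other $K-L$ signs are still independent and uniform. Hence $\E[Z\mid\F]=S$ and $K=\E Z^2=\E S^2+\E(K-L)$. It follows that $(\E|S|)^2\le\E S^2=\E L$.
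\end{proof}

\section{Minimax Regret for Linear Measures}

The following lower bound covers PairwiseLoss, SumLoss and DCG at once.

\begin{thm}
\label{thm:lower}
Let $m\ge3$, and suppose that $\alpha=(w_1-w_2)/2$ and $\beta=(w_2-w_3)/2$ are positive. For all positive integers $T$ and $K$, the minimax regret is at least
\[
\frac{\beta T}{\sqrt{3K}}-\frac{(\alpha+\beta)^2T^2}{4\alpha K^2}.
\]
\end{thm}

\begin{proof}
For $y\in[-1,1]$ put $v(y)=\bigl(1,\frac{1+y}2,\frac{1-y}2,0,\dots,0\bigr)$. Sorting shows that
\[
\max_\sigma G(\sigma,v(y))=A+\beta|y|,\qquad\text{where } A=w_1+\tfrac12(w_2+w_3).
\]
If object 1 is not on top, swapping it there gains at least $\alpha(1-|y|)$, by \eqref{eq:swap}. So every ranking satisfies
\begin{equation}
\label{eq:oneround}
G(\sigma,v(y))\le A+(\alpha+\beta)|y|-\alpha\,\one(\sigma(1)\ne1).
\end{equation}

\emph{The adversary.} Draw signs $z_1,\dots,z_K$ and users $u_1,\dots,u_T\in[K]$, all independently and uniformly. Set $r_t=v(z_{u_t})$, which is a binary vector.

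\emph{The best ranking.} Given the signs, each $r_t$ has mean $v(Z/K)$. Using the ranking that sorts this mean, and then Lemma~\ref{lem:signs}(a), we get
\begin{equation}
\label{eq:best}
\E\max_\sigma\sum_t G(\sigma,r_t)\ge TA+\frac{\beta T\,\E|Z|}{K}\ge TA+\frac{\beta T}{\sqrt{3K}}.
\end{equation}

\emph{The learner.} Let $N$ be the expected number of rounds with $\sigma_t(1)\ne1$. Regard each such round as uncovering $z_{u_t}$, which determines its feedback. In every other round the feedback is $1$. The rounds before $t$ thus define an observer, whose seed consists of $u_1,\dots,u_{t-1}$ and the learner's randomness. Its record $\F_t$ determines $\sigma_t$. Let $S_t$ be the sum of the signs it has uncovered, each counted once. Since $u_t$ is independent of this record and the signs, Lemma~\ref{lem:signs}(b) gives
\[
\E[r_t\mid\F_t]=v(S_t/K),\qquad \E|S_t|\le\sqrt N .
\]
By linearity and \eqref{eq:oneround},
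\[
\E\sum_tG(\sigma_t,r_t)=\E\sum_tG(\sigma_t,v(S_t/K))
\le TA+\frac{(\alpha+\beta)T}{K}\sqrt N-\alpha N
\le TA+\frac{(\alpha+\beta)^2T^2}{4\alpha K^2},
\]
where the last step maximizes a quadratic in $\sqrt N$. Subtract this from \eqref{eq:best}.
\end{proof}

\section{Efficient Algorithm Attaining the Minimax Regret}

In this section the relevance vectors may be arbitrary points of $[0,1]^m$.

\begin{algorithm}[ht]
\caption{Sorting by counters, with parameter $q\in(0,1/m]$}
\label{alg}
\begin{algorithmic}[1]
\STATE Draw $s_0$ uniformly from $[0,1/q]^m$.
\FOR{$t=1,\dots,T$}
\STATE Let $\pi_t=M(s_{t-1})$.
\STATE Independently draw $j_t\in\{0,1,\dots,m\}$, each nonzero value having probability $q$.
\IF{$j_t=0$}
\STATE Play $\sigma_t=\pi_t$ and set $d_t=0$.
\ELSE
\STATE Play the ranking $\sigma_t$ obtained from $\pi_t$ by swapping object $j_t$ with the top object.
\STATE Observe $r_t(j_t)$ and set $d_t=r_t(j_t)\,e_{j_t}$.
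\ENDIF
\STATE Set $s_t=s_{t-1}+d_t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Discussion of Algorithm~\ref{alg}.} A round requires one sort, so it takes $O(m\log m)$ time. Since $r_t$ is fixed in advance, the increment $d_t$ is a function of $j_t$ alone. It is therefore independent of $\pi_t$, and $\E d_t=qr_t$.

\begin{thm}
\label{thm:upper}
For every linear measure, the regret of Algorithm~\ref{alg} is at most $W/q^2+2mw_1qT$.
\end{thm}

\begin{proof}
Put $\pi_{T+1}=M(s_T)$. As $\pi_t$ maximizes $G(\cdot,s_{t-1})$, we have $G(\pi_{t+1},s_t)-G(\pi_t,s_{t-1})\le G(\pi_{t+1},d_t)$. Sum over $t$, and use $s_0\ge0$ and $G(\pi_1,s_0)\le W/q$. For every ranking $\sigma$, this gives
\begin{equation}
\label{eq:telescope}
\sum_tG(\sigma,d_t)\le G(\pi_{T+1},s_T)\le \frac Wq+\sum_tG(\pi_{t+1},d_t).
\end{equation}

Now condition on $j_1,\dots,j_t$. The vectors $s_{t-1}$ and $s_t$ are uniform on two cubes of side $1/q$, offset by at most $1$ along one axis. These cubes share at least a fraction $1-q$ of their volume. The function $s\mapsto G(M(s),d_t)$ takes values in $[0,w_1]$, so its averages over the two cubes differ by at most $qw_1$. It vanishes unless $j_t\ne0$, an event of probability $mq$. Hence
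\[
\E G(\pi_{t+1},d_t)\le\E G(\pi_t,d_t)+mq^2w_1=q\,\E G(\pi_t,r_t)+mq^2w_1 .
\]
Taking expectations in \eqref{eq:telescope} and dividing by $q$, we obtain
\[
\sum_tG(\sigma,r_t)\le\frac W{q^2}+\E\sum_tG(\pi_t,r_t)+mw_1qT .
\]
Finally, the algorithm makes at most $mqT$ swaps in expectation, and each loses at most $w_1$, by \eqref{eq:swap}.
\end{proof}

\begin{cor}
\label{cor:upper}
With $q=\min\{1/m,(mT)^{-1/3}\}$, the regret is at most $3W(mT)^{2/3}$.
\end{cor}

\begin{proof}
If $T\ge m^2$, then $q=(mT)^{-1/3}$; apply Theorem~\ref{thm:upper} and $w_1\le W$. Otherwise, every learner has regret at most $WT\le W(mT)^{2/3}$.
\end{proof}

\section{Regret Bounds for PairwiseLoss, DCG and Precision@$k$}

It remains to substitute the weights. Take $K=\lceil4T^{2/3}\rceil\le5T^{2/3}$ in Theorem~\ref{thm:lower}. The minimax regret is then at least
\[
\left(\frac{\beta}{\sqrt{15}}-\frac{(\alpha+\beta)^2}{64\alpha}\right)T^{2/3}.
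\]
For PairwiseLoss and SumLoss, $\alpha=\beta=1/2$ and the coefficient exceeds $0.09$. For DCG, $\alpha+\beta=1/4$, $\alpha>0.18$ and $\beta>0.065$, so it exceeds $0.016-0.006=0.01$. This proves Result 1.

We have $W\le m^2/2$ for PairwiseLoss and SumLoss, $W\le m$ for DCG, and $W=k$ for Precision@$k$. Corollary~\ref{cor:upper} now gives Result 2. (For Precision@$k$, the optimal rate in $T$ was later shown to be $\sqrt T$ by \citet{zt23}.)

For DCG with levels $\{0,\dots,n\}$, run the algorithm on the values $(2^{r_t(i)}-1)/(2^n-1)\in[0,1]$. DCG is $2^n-1$ times the resulting linear measure, so the regret is at most $3(2^n-1)m^{5/3}T^{2/3}$. The lower bound still holds because the adversary may use only levels $0$ and $1$. This proves Result 4 for DCG.

\section{Impossibility of Sublinear Regret for NDCG, MAP and AUC}

\begin{thm}
\label{thm:normalized}
Fix $m\ge3$ for NDCG or MAP, or $m\ge4$ for AUC. The minimax regret is $\Theta(T)$. For NDCG this also holds with graded relevance.
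\end{thm}

\begin{proof}
The measures lie in $[0,1]$, so the regret is at most $T$. For the lower bound, draw $J$ uniformly from $\{1,2,3\}$. In each round, let an independent fair coin choose between
\[
r_t=e_J\qquad\text{and}\qquad r_t=e_1+e_2+e_3-e_J .
\]
Whatever $J$ is, the feedback is a fresh fair bit if the top object is in $\{1,2,3\}$, and is $0$ otherwise. So $\sigma_t$ is independent of $J$, and it puts $J$ on top with probability at most $1/3$.

We claim that, given $J$, every ranking with optimal expected score puts $J$ on top. There are finitely many rankings, so those that do not are then worse by at least some $\delta>0$, independent of $T$. The regret is therefore at least $2\delta T/3$. We check the claim for each measure.

{\bf NDCG and AUC}: By Section~\ref{sec:measures}, twice the expected gain equals $G(\sigma,y)$ plus a constant, where $G$ has the DCG weights or the PairwiseLoss weights respectively, and $y$ vanishes outside $\{1,2,3\}$. For NDCG, $y(J)=1$ and the other two entries are $1/(1+w_2)$. For AUC, $y(J)=1/(m-1)$ and the other two are $1/(2m-4)$, which is smaller when $m\ge4$. In both cases $y(J)$ is the unique largest entry and $w_1>w_2$. By \eqref{eq:swap}, swapping $J$ to the top is a strict improvement.

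{\bf MAP}: If $J$ has rank $a$ and the other two objects have ranks $b<c$, twice the expected gain is $\frac1a+\frac1{2b}+\frac1c$. When $a\ge2$, each term is at most $\frac12$. The choice $(a,b,c)=(1,2,3)$ gives $\frac{19}{12}>\frac32$.
\end{proof}

This proves Result 3 and the rest of Result 4.

\section{Conclusion}

The exponent $2/3$ can be read off from a population of $K$ fair coins. Its chance majority is worth about $T/\sqrt K$, and finding that majority costs about $K$ rounds with the wrong object on top. The two quantities balance at $K=T^{2/3}$, and sorting by randomly initialized counters matches the resulting bound. For PairwiseLoss, the same arguments determine the dependence on $m$ when $T\ge m^3$. We have not determined that dependence for shorter horizons or for DCG.

\begin{thebibliography}{99}

\bibitem[Ailon(2014)]{ailon14}
N.~Ailon. Improved bounds for online learning over the permutahedron and other ranking polytopes. In \emph{AISTATS}, pages 29--37, 2014.

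\bibitem[Alon et~al.(2015)]{alon15}
N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015. arXiv:1502.07617.

\bibitem[Bachoc et~al.(2026)]{bck26}
F.~Bachoc, R.~Colomboni, and E.~Kaufmann. Repeated bilateral trade: The quest for fairness. arXiv:2606.15369, 2026.

\bibitem[Bakhvalov(1959)]{bakhvalov59}
N.~S. Bakhvalov. On the approximate calculation of multiple integrals (in Russian). \emph{Vestnik MGU}, 4:3--18, 1959. English translation in \emph{Journal of Complexity}, 31, 2015.

\bibitem[Bart\'ok et~al.(2014)]{bartok14}
G.~Bart\'ok, D.~Foster, D.~P\'al, A.~Rakhlin, and C.~Szepesv\'ari. Partial monitoring---classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4):967--997, 2014.

\bibitem[Cesa-Bianchi and Lugosi(2006)]{cl06}
N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.

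\bibitem[Cesa-Bianchi et~al.(2006)]{cls06}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Regret minimization under partial monitoring. \emph{Mathematics of Operations Research}, 31(3):562--580, 2006.

\bibitem[Chaudhuri and Tewari(2015)]{ct15}
S.~Chaudhuri and A.~Tewari. Online ranking with top-1 feedback. In \emph{AISTATS}, pages 129--137, 2015. arXiv:1410.1103.

\bibitem[Chaudhuri and Tewari(2017)]{ct17}
S.~Chaudhuri and A.~Tewari. Online learning to rank with top-$k$ feedback. \emph{Journal of Machine Learning Research}, 18, 2017. arXiv:1608.06408.

\bibitem[Kalai and Vempala(2005)]{kv05}
A.~Kalai and S.~Vempala. Efficient algorithms for online decision problems. \emph{Journal of Computer and System Sciences}, 71(3):291--307, 2005.

\bibitem[Kunsch and Rudolf(2018)]{kr18}
R.~J. Kunsch and D.~Rudolf. Optimal confidence for Monte Carlo integration of smooth functions. arXiv:1809.09890, 2018.

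\bibitem[Lattimore and Szepesv\'ari(2019)]{ls19}
T.~Lattimore and C.~Szepesv\'ari. Cleaning up the neighborhood: A full classification for adversarial partial monitoring. In \emph{ALT}, 2019. arXiv:1805.09247.

\bibitem[McMahan and Blum(2004)]{mb04}
H.~B. McMahan and A.~Blum. Online geometric optimization in the bandit setting against an adaptive adversary. In \emph{COLT}, 2004.

\bibitem[Piccolboni and Schindelhauer(2001)]{ps01}
A.~Piccolboni and C.~Schindelhauer. Discrete prediction games with arbitrary feedback and loss. In \emph{COLT}, 2001.

\bibitem[Zhang and Tewari(2023)]{zt23}
M.~Zhang and A.~Tewari. On the minimax regret in online ranking with top-$k$ feedback. arXiv:2309.02425, 2023.

\end{thebibliography}

\appendix

\section{Extension: Dependence on $m$ for PairwiseLoss}

This extension is not used in the main text.

\begin{thm}
For $m\ge3$ and $T\ge m^3$, the minimax regret under PairwiseLoss lies between $m^2T^{2/3}/500$ and $3m^2T^{2/3}$. The lower bound holds for every $T\ge1$.
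\end{thm}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $q=T^{-1/3}$, $W\le m^2$ and $w_1\le m$.

For the lower bound, let $a=\lfloor m/2\rfloor$ \emph{sure} objects always be relevant. Give each of the other $b=\lceil m/2\rceil$ \emph{doubtful} objects $i$ its own independent uniform signs $z_{i,1},\dots,z_{i,K}$, with sum $Z_i$. Draw users $u_t$ as before and set $r_t(i)=(1+z_{i,u_t})/2$. Putting $i$ on top in round $t$ uncovers $z_{i,u_t}$.

Let $N_i$ be the expected number of rounds with $i$ on top, and let $S_{t,i}$ be the sum of its signs uncovered before round $t$. Let $\F_t$ consist of the learner's randomness, the earlier users, and all signs uncovered before round $t$. Apply Lemma~\ref{lem:signs}(b) to the signs of $i$, including the signs of all other objects in the seed, and then condition on $\F_t$. This gives
\[
\E[r_t(i)\mid\F_t]=\frac12+\frac{S_{t,i}}{2K},\qquad\E|S_{t,i}|\le\sqrt{N_i}.
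\]

The gain is the sum, over pairs of objects, of the relevance of the higher-ranked member. Compare the learner with the fixed ranking that lists the sure objects first and the rest in decreasing order of $Z_i$. The expected contributions in round $t$ are as follows.
\begin{itemize}
\item Two sure objects contribute $1$ to both.
\item A sure object and a doubtful object $i$ contribute $1$ to the fixed ranking. They contribute at most $1-\frac12\Pr(\sigma_t(i)=1)+\sqrt{N_i}/(2K)$ to the learner.
\item Two doubtful objects $i,j$ contribute $\frac12+\E|Z_i-Z_j|/(4K)\ge\frac12+1/\sqrt{24K}$ to the fixed ranking, by Lemma~\ref{lem:signs}(a) for $2K$ signs. They contribute at most $\frac12+(\sqrt{N_i}+\sqrt{N_j})/(2K)$ to the learner.
\end{itemize}
Each object belongs to fewer than $m$ pairs. Summing over pairs and rounds, the regret is at least
\[
\binom b2\frac{T}{\sqrt{24K}}+\sum_{i\text{ doubtful}}\left(\frac{aN_i}2-\frac{mT\sqrt{N_i}}{2K}\right)
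\ge\binom b2\frac{T}{\sqrt{24K}}-\frac{b\,m^2T^2}{8aK^2}.
\]
Since $m\ge3$, we have $\binom b2\ge m^2/16$ and $b\le2a$. With $K=\lceil16T^{2/3}\rceil\le17T^{2/3}$, the right side is at least
\[
\left(\frac1{16\sqrt{408}}-\frac1{1024}\right)m^2T^{2/3}>\frac{m^2T^{2/3}}{500}.\qedhere
\]
\end{proof}

\end{document}
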